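# How many bits can feedback keep from fading? The non-fading memory capacity of contractive neural circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback from memoryless readouts can give non-fading memory to a circuit with fading memory, and noise restricts this memory to finitely many bits. We ask how many. We consider contractive tanh firing-rate circuits with a fixed number of bounded feedback signals, arbitrary Lipschitz feedback functions, and worst-case noise of amplitude $\varepsilon$ in both the dynamics and the readouts. We show that in every such circuit feedback can make the entire fading memory permanent, up to $\log_2(1/\varepsilon)$ bits and a polynomial change in the noise level. We then determine the largest capacity over circuits of all sizes. With one feedback signal it is $2^{(1+o(1))\sqrt{2\log_2(1/\varepsilon)}}$ bits as $\varepsilon\to0$, and we find the corresponding constant for every number of signals. The optimal circuits generate their own rhythm. They emulate every finite state machine with this many bits of state, provided that input symbols arrive in step with that rhythm. Circuits without internal connections reach only $\Theta(\log^2(1/\varepsilon))$ bits.

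## 1 Introduction

Maass, Joshi and Sontag [1, 2] showed that fading memory systems with feedback can emulate arbitrary finite state machines in spite of bounded noise. That result is qualitative. In the other direction, noise limits every bounded network to finitely many bits [3, 4]. Counting distinguishable states gives a bound of order $n\log(1/\varepsilon)$ for $n$ neurons, and $\log(1/\varepsilon)$ is the right order for general systems of fixed dimension [5]. These results do not say how much feedback can store in a *given* circuit, or whether a few feedback signals can make use of many neurons. The usual capacity measures for driven circuits, with or without noise, concern memory while it fades [6, 7, 8, 9].

We address both questions for contractive circuits. We first relate the non-fading capacity of an arbitrary such circuit to the number of distinguishable states that it can reach. We then derive a sharp law for the best capacity, in which the number of neurons does not appear.

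Several tools are borrowed. Distinguishable states are counted in the manner of Kolmogorov and Tikhomirov [10], and squared-logarithmic entropy is familiar from linear systems [11]. We use random coding [12]. We convert trajectory tracking into time-independent feedback by a projection, as in maneuver regulation [13]. The sharp law rests on the iterated integrals (signatures) of Chen and Fliess [14, 15], whose use as economical descriptions of paths is studied in [16].

## 2 Computational Theory

Fix an integer $m\ge1$ and numbers $\Lambda>1$ and $0<\rho<1$. By a *circuit* we mean the firing-rate model of [1] with $\sigma=\tanh$ and $m$ feedback signals,

$$x_i'=-\lambda_ix_i+\sigma\Big(\sum_{j=1}^na_{ij}x_j\Big)+\sum_{l=1}^mb_{il}v_l+\xi_i,\qquad i=1,\dots,n, \tag{1}$$

whose parameters satisfy

$$1\le\lambda_i\le\Lambda,\qquad\sum_j|a_{ij}|\le\rho,\qquad\sum_l|b_{il}|\le1. \tag{2}$$

We abbreviate (1) as $x'=f(x)+Bv+\xi$, write $|\cdot|$ for the maximum norm, and require $|v|\le1$. Implicit constants may depend on $m,\Lambda,\rho$, but never on $n$.

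Condition (2) ensures fading memory. Put $\mu=1-\rho$. If the driving terms $Bv+\xi$ of two trajectories differ by at most $\delta$, then the differential inequalities for their largest coordinate difference give

$$e^{-(\Lambda+1)t}|x(0)-\tilde x(0)|-\delta\ \le\ |x(t)-\tilde x(t)|\ \le\ e^{-\mu t}|x(0)-\tilde x(0)|+\delta/\mu. \tag{3}$$

Without noise the cube $[-2,2]^n$ is invariant, and every signal $v$ on $\mathbb R$ determines a unique bounded trajectory.

The loop is closed by a memoryless feedback $v=K(x+\eta,u)$, where $u$ is an external input and $K$ is Lipschitz in its first argument. The output is $h(x+\eta)$ for some function $h$. *Noise of amplitude $\varepsilon$* means arbitrary measurable $\xi,\eta$ with $|\xi(t)|,|\eta(t)|\le\varepsilon$. (Without $\eta$, a steep $K$ could pin arbitrarily many states of a single neuron.) We compare two quantities.

- The **fading capacity** $H(C,\varepsilon)$ is $\log_2$ of the largest number of states, pairwise more than $\varepsilon$ apart, to which signals $v$ can drive the noise-free circuit $C$ from $x=0$.
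- The **non-fading capacity** $M(C,\varepsilon)$ is $\log_2$ of the size of the largest set $Z$ that $C$ can hold without external input. Holding $Z$ means that there are $K$, $h$ and initial states $x_z$, $z\in Z$, such that the output from $x_z$ equals $z$ for all $t\ge0$ and all noise of amplitude $\varepsilon$.

**Theorem 2.1** *There is a constant $c>0$ such that, for all sufficiently small $\varepsilon$, every circuit $C$ satisfies*

$$H(C,\varepsilon^c)-\log_2(1/\varepsilon)\ \le\ M(C,\varepsilon)\ \le\ H(C,\varepsilon/2).$$

The circuit is left unchanged, and no clock is added. Each memory is a periodic orbit along which the feedback keeps rewriting what the circuit is forgetting. Equilibria would not suffice: by (3) they depend in a Lipschitz manner on $v\in[-1,1]^m$, so they hold at most $m\log_2(1/\varepsilon)+O(1)$ bits.

To state how large these capacities can be, let $q>1$ be the solution of

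$$(q-1)^m=q^{m-1}.$$

Thus $q=2$ for one feedback signal and $q=(3+\sqrt5)/2$ for two.

**Theorem 2.2** *As $\varepsilon\to0$, the supremum over circuits of all sizes satisfies*

$$\sup_CM(C,\varepsilon)=\exp\Big((1+o(1))\sqrt{2\ln q\,\ln(1/\varepsilon)}\Big).$$

*The same holds for $H$. In the upper bound, the $o(1)$ can be replaced by a prefactor $O(\log^3(1/\varepsilon))$.*

The leading constant depends on neither $\Lambda$ nor $\rho$. For one feedback signal, the largest noise amplitude at which $M$ bits can be held is $M^{-(1/2+o(1))\log_2M}$.

The lower bound does not follow from Theorem 2.1, since replacing $\varepsilon$ by $\varepsilon^c$ changes the constant. It follows from the next result, which also makes the stored bits available for computation.

**Theorem 2.3** *For every small $\varepsilon$ there are an integer $M_\varepsilon=\exp\big((1-o(1))\sqrt{2\ln q\,\ln(1/\varepsilon)}\big)$ and a circuit $C_\varepsilon$, with acyclic connections and at most $M_\varepsilon\log^{O(1)}(1/\varepsilon)$ neurons, that have the following property. For every finite state machine with at most $2^{M_\varepsilon}$ states there are $K$, $h$, and an initial circuit state for each machine state, such that under all noise of amplitude $\varepsilon$:*

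1. *A distinguished neuron rises above $1/4$ once in each cycle of length $1+o(1)$. Call these excursions beats. The input $u(t)$ is required to equal a single symbol throughout each beat.*
2. *Between beats, the output is the state of the machine after the symbols received so far.*
3. *If all transitions are the identity, the output equals the initial machine state at all times.*

The key step is to write data as perturbations of a self-similar feedback signal, which leave exponentially many independent traces in its iterated integrals. A random code then keeps the previous machine state legible while the next one is being written over it. All three theorems are proved in the Appendix.

## 3 Application to Unconnected and Generic Circuits

The explicit universal systems in [1] are circuits with all $a_{ij}=0$. In the presence of noise they are far from optimal.

**Corollary 3.1** *Over circuits with all $a_{ij}=0$, $\ \sup_CM(C,\varepsilon)=\Theta(\log^2(1/\varepsilon))$.*

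*Proof.* Reachable states have the form $x_i=\sum_lb_{il}\int_0^\infty e^{-\lambda_it}v_l(-t)\,dt$. Cut the integral at $T=O(\log(1/\varepsilon))$ and expand the exponential to degree $O(T)$. This places all reachable states within $\varepsilon/8$ of a bounded part of a subspace of dimension $O(T)$. Hence $H(C,\varepsilon/2)=O(T^2)$.

Conversely, take equally spaced $\lambda_i\in[1,\Lambda]$ and $b_{i1}=1$. The signals $v_1(-t)=\sum_jc_je^{-\lambda_jt}$ with $\sum_j|c_j|\le1$ give $x_i=\sum_jc_j/(\lambda_i+\lambda_j)$. The inverse of this Cauchy matrix has entries $P_iP_j/(\lambda_i+\lambda_j)$, where

$$P_i=\prod_k(\lambda_i+\lambda_k)\Big/\prod_{k\ne i}(\lambda_i-\lambda_k),\qquad |P_i|\le e^{O(n)}.$$

So the closure of the reachable set contains a cube of side $e^{-O(n)}$. Taking $n$ to be a small multiple of $\log(1/\delta)$ gives $H(C,\delta)=\Omega(\log^2(1/\delta))$. Now apply Theorem 2.1. ∎

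Random connections remove this gap in sufficiently large circuits. Fix $d>0$ and connect each ordered pair of neurons independently with probability $d/n$. Given this graph, draw the parameters of each neuron independently and uniformly from the set allowed by (2).

**Corollary 3.2** *There is a constant $c_1$ such that, for each fixed small $\varepsilon$, this random circuit satisfies $M(C,\varepsilon)\ge M_{c_1\varepsilon}$ with probability tending to $1$ as $n\to\infty$.*

*Proof.* Unfold the ancestors of each neuron of $C_{c_1\varepsilon}$ into a finite tree. Consider the event that given neurons have as their complete sets of ancestors disjoint copies of these trees, with the parameters of each neuron within $\varepsilon$ of their prototypes in $\ell^1$. Its probability has a positive limit, and the events for two disjoint tuples of neurons are asymptotically independent. By Chebyshev's inequality some tuple succeeds with probability tending to $1$.

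Start each copied neuron at the value of its prototype. By (3) it stays within $O(\varepsilon)$ of the noise-free prototype driven by the same $v$. Readouts from the roots therefore see a run of $C_{c_1\varepsilon}$ with $\xi=0$ and $|\eta|\le c_1\varepsilon$, for a suitable constant $c_1$. ∎

Since $c_1$ does not affect the law of Theorem 2.2, sparse random circuits attain that law. The argument needs extremely large $n$.

## 4 Discussion

Up to the losses in Theorem 2.1, feedback preserves all the memory that a contractive circuit already has. With a fixed number of feedback signals, noise caps this memory however many neurons are added. Nonlinear internal connections raise the cap above every power of $\log(1/\varepsilon)$, but leave it below every positive power of $1/\varepsilon$.

Our feedback functions are general nonlinear maps, as in Theorem 2.1 of [1]. We make no claim about linear or learned feedback, or about circuits that have fading memory without satisfying (2). We do not know whether the polynomial change of noise level in Theorem 2.1 is necessary.

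## Appendix

### A Following a trajectory without a clock

Given a probability vector $\pi^0$ on the neurons, put $\pi=\sum_{j\ge0}\pi^0|A|^j$, where $|A|=(|a_{ij}|)$. Let $\langle y,\tilde y\rangle=\sum_i\pi_iy_i\tilde y_i$, with seminorm $\|\cdot\|$. Since $\sum_i\pi_i\le1/\mu$, we have $\|y\|=O(|y|)$. Since $\pi|A|\le\pi$, Cauchy–Schwarz gives $\|\sigma(Ay)-\sigma(A\tilde y)\|\le\sqrt\rho\,\|y-\tilde y\|$. Hence $f$ is $(\Lambda+1)$-Lipschitz in this seminorm, and

$$\langle y-\tilde y,f(y)-f(\tilde y)\rangle\le-(1-\sqrt\rho)\|y-\tilde y\|^2. \tag{4}$$

**Lemma A.1** *Let $x_*$ be the bounded noise-free trajectory of a smooth signal $v_*$. Suppose that $|v_*'|\le\Gamma$ and $\|x_*'\|\ge1/\Gamma$, with $\Gamma$ sufficiently large. Let $r\le\Gamma^{-8}$ and $\varepsilon\le\Gamma^{-7}r$.*

*(a) If $|y-x_*(t)|\le3r$, there is a unique phase $\Theta(y)$ with $|\Theta-t|\le\Gamma^{-4}$ and $\langle y-x_*(\Theta),x_*'(\Theta)\rangle=0$. It is $O(\Gamma^2)$-Lipschitz in $y$, and $|\Theta-t|=O(\Gamma^2r)$.*

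*(b) Start the circuit on $x_*$, with noise of amplitude $\varepsilon$, and follow the phase $\theta(t)=\Theta(x(t))$ continuously. Suppose that the feedback equals $v_*(\Theta(y))$ for $y$ within $r$ of $x_*(\theta(t))$. Then $|x-x_*(\theta)|\le r/2$ and $\theta'=1+O(\Gamma^6\varepsilon)$ throughout the run.*

*Proof.* We have $|x_*'|=O(1)$ and $|x_*''|=O(\Gamma)$. On $|\theta-t|\le\Gamma^{-4}$, the derivative of $\langle y-x_*(\theta),x_*'(\theta)\rangle$ in $\theta$ is $-\|x_*'\|^2+O(\Gamma^{-3})\le-\Gamma^{-2}/2$. Its value at $\theta=t$ is $O(r)$, and it is $O(1)$-Lipschitz in $y$. This gives (a).

For (b), put $\chi=x-x_*(\theta)$. While $|\chi|\le r/2$, the applied signal is $v_*(\theta)+O(\Gamma^3\varepsilon)$, so

$$\chi'=(1-\theta')x_*'(\theta)+f(x)-f(x_*(\theta))+O(\Gamma^3\varepsilon).$$

The first term is orthogonal to $\chi$. Hence (4) gives $\|\chi\|=O(\Gamma^3\varepsilon)$. Differentiating $\langle\chi,x_*'(\theta)\rangle=0$ gives

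$$(1-\theta')\|x_*'\|^2=O(\Gamma^3\varepsilon)+\theta'\,O(\Gamma^4\varepsilon),$$

so $\theta'=1+O(\Gamma^6\varepsilon)$. Thus $x_*(\theta(t))$ solves the same equation as $x(t)$, up to an error $O(\Gamma^6\varepsilon)$. By (3), $|\chi|=O(\Gamma^6\varepsilon)<r/4$, so $|\chi|$ never reaches $r/2$. ∎

We will define feedback functions only near such trajectories. They extend to $\mathbb R^n$ by componentwise Lipschitz extension and truncation to $[-1,1]$.

### B Proof of Theorem 2.1

**Upper bound.** Noise-free runs that hold different values stay more than $\varepsilon$ apart, since otherwise $\eta$ could make one produce the output of the other. By (3) they approach states reachable from $0$. Hence $M(C,\varepsilon)\le H(C,\varepsilon/2)$.

**Patterns.** Take $N=2^{H(C,\delta)}$ reachable states pairwise more than $\delta$ apart, and put $T=\mu^{-1}\ln(32/\delta)$. For each of these targets keep the last $T$ time units of a signal that reaches it, padded with initial zeros if necessary. Cut this signal off near both ends and mollify it, on a time scale that is a small multiple of $\delta$.

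This changes the primitive of the signal by a function $V$ whose size is a small multiple of $\delta$. Applying (3) to $x-BV$ shows that the final state changes by at most $\delta/8$. We obtain $N$ smooth *patterns* with derivatives $O(1/\delta)$, each of which drives every state in the cube to within $\delta/4$ of its target.

**Random orbits.** Choose four patterns independently and uniformly, repeat them with period $4T$, and let $x$ be the periodic trajectory. Fix $t$, and condition on all choices except the last pattern completed by time $t$. Different values of that pattern give states more than $\delta/2$ apart at its end. By (3), the states at time $t$ are then more than $2\delta_1$ apart, where $\delta_1=\frac\delta4e^{-(\Lambda+1)T}$. Therefore

$$\Pr\big(|x(t)-y|\le\delta_1\big)\le1/N\quad\text{for every $y$ independent of that pattern.} \tag{5}$$

For $0<\tau\le2T$, the flow from time $t$ to time $t+\tau$ is a contraction. Its fixed point $y(t,\tau)$ depends only on the other three patterns, and

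$$|x(t+\tau)-x(t)|\ge(1-e^{-\mu\tau})\,|x(t)-y(t,\tau)|\ge\frac{\tau}{4T}\,|x(t)-y(t,\tau)|. \tag{6}$$

Put a uniform grid of $G$ times on one period, with mesh a small multiple of $\delta\delta_1/T$. Choose orbits one after another. At every grid time $t$, require the new orbit to be more than $\delta_1$ from all grid points of earlier orbits, and from $y(t,\tau)$ whenever $t+\tau$ is a grid time. By (5), the $j$-th choice fails with probability at most $jG^2/N$. If $N\ge2G^2$, we thus obtain at least $N/(2G^2)$ orbits.

Different orbits are at least $\delta_1/2$ apart. The quotient $(x(t+\tau)-x(t))/\tau$ is $O(1/\delta)$-Lipschitz in $(t,\tau)$, so (6) extends from the grid to give

$$|x(t+\tau)-x(t)|\ge\frac{\delta_1\tau}{8T}\qquad\text{for all $t$ and }0\le\tau\le2T. \tag{7}$$

**Feedback.** For each orbit, choose at each grid time a neuron that maximizes $|x_i'|$, and let $\pi^0$ be the empirical distribution of these choices. By (7) and the choice of mesh, $\|x'\|\ge\delta_1/(16T\sqrt G)$ at all times. So Lemma A.1 applies to every orbit, with $\Gamma$ a sufficiently large fixed power of $1/\delta$ and $r=\Gamma^{-8}$.

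Orbit points within $3r$ of each other lie on the same orbit. By (7), their times differ by less than $\Gamma^{-4}/2$ modulo $4T$. Hence $K=v_*\circ\Theta$ is well defined and Lipschitz on the union of the $r$-neighborhoods of the orbits. Let $h$ name the orbit. By Lemma A.1(b), the circuit holds these values whenever $\varepsilon\le\Gamma^{-15}$.

Finally take $\delta=\varepsilon^c$, with $c$ so small that $\varepsilon\le\Gamma^{-15}$ and $2G^2\le1/\varepsilon$. This proves the lower bound if $N\ge2G^2$. Otherwise it is trivial. ∎

### C Proof of the upper bound in Theorem 2.2

**An algebra.** Let $\mathcal A$ be the real associative algebra generated by $e_0,\dots,e_m$, in which $e_1,\dots,e_m$ commute with each other. Its monomials $e^{\alpha_0}e_0e^{\alpha_1}\cdots e_0e^{\alpha_d}$, with $\alpha_i\in\mathbb N^m$, form a basis. Counted by degree, they have generating function $1/((1-z)^m-z)$.

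The series $z/(1-z)^m$ has positive coefficients and equals $1$ at $z=1/q$. Hence $1/q$ is a simple pole, and the only pole of smallest modulus. In particular $\dim\mathcal A_{\le k}=O(q^k)$.

**Complex time.** On the complex $1$-neighborhood of the cube, the field $f+Bv$ is holomorphic, bounded by a constant $C_0\ge1$, and $C_0$-Lipschitz, because $\rho<\pi/2$. For a large integer $k$ put

$$J=\lfloor k\log_2q\rfloor,\qquad k_j=\lfloor k-j/\log_2q\rfloor,\qquad\tau=\frac1{4JC_0},\qquad\beta=q^{-k^2}.$$

Let $U_j$ be the closed complex $j/(4J)$-neighborhood of the cube. Consider a dyadic interval $I\subset[0,\tau]$ of depth $j\le J$. For $|\zeta|\le2^j$ and $x\in U_j$, let $\Phi_I^v(\zeta,x)$ be the flow of $y'=\zeta(f(y)+Bv)$ across $I$. It is holomorphic in $\zeta$, moves $x$ by at most $1/(4J)$, and is $2$-Lipschitz in $x$.

Put $V_0=f\cdot\nabla$ and $V_l=\sum_ib_{il}\partial_i$. Iterating the integral equation shows that the coefficient of $\zeta^d$ in $\Phi_I^v$ is a real linear combination of the functions $V_{l_1}\cdots V_{l_d}\,\mathrm{id}$. This is the Chen–Fliess expansion. Since $V_1,\dots,V_m$ commute, the Taylor polynomial of degree $k_j$ of $\Phi_I^v-x$ lies in a space of dimension $O(q^{k_j})$ that does not depend on $v$.

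Give this space the supremum norm over $|\zeta|\le2^{j-1}$ and $x\in U_j$. By Cauchy's estimates, the polynomial lies in the unit ball. Partition that ball into $(5/\beta)^{O(q^{k_j})}$ cells of diameter at most $\beta$. Call two signals *equivalent* if they give the same cell for every $I$ of depth $1,\dots,J$. Since $2^jq^{k_j}\le q^k$, there are $\exp(O(k^3q^k))$ equivalence classes.

**Equivalent signals act alike.** For equivalent $v,\tilde v$, let $d_j$ be the supremum of $|\Phi_I^v-\Phi_I^{\tilde v}|$ over all $I$ of depth $j$, $|\zeta|\le2^j$ and $x\in U_j$. Then $d_J\le1$. On the smaller disc $|\zeta|\le2^{j-1}$, Cauchy's estimates bound the difference by $\beta+2^{-k_j}d_j$.

A flow of depth $j-1$ is a composition of two flows of depth $j$, with intermediate point in $U_j$. Therefore $d_{j-1}\le3(\beta+2^{-k_j}d_j)$, and

$$d_0\le3^J\big(2\beta+2^{-(k_1+\dots+k_J)}\big)\le q^{-k^2/2+O(k)}.$$

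Split the last $T=O(\log(1/\varepsilon))$ time units of each signal into $O(kT)$ intervals of length $\tau$. By (3), signals that are equivalent on all these intervals lead to states at distance at most $4e^{-\mu T}+O(kT)\,q^{-k^2/2+O(k)}$. This is at most $\varepsilon$ for suitable $T$ and $k=\sqrt{2\log_q(1/\varepsilon)}+O(1)$. Hence $H(C,\varepsilon)=O(k^6q^k)$, which is the stated bound. The bound for $M$ follows from Theorem 2.1. ∎

### D Proof of Theorem 2.3 and of the lower bound in Theorem 2.2

Fix an integer $p\ge1$, and put

$$R=\dim\mathcal A_{\le p},\qquad c_p=\frac{\ln(2R)}{2p}\le\tfrac12\ln q+O(1/p).$$

Below, $k$ is a large multiple of $p$, and constants may also depend on $p$.

#### D.1 Many distinguishable patterns

A sequence $\alpha=(\alpha_1,\dots,\alpha_d)$ with $\alpha_i\in\mathbb N^m$ has *weight* $d+\sum_i\|\alpha_i\|_1$. For $X:[0,1]\to\mathbb R^m$ put

$$I_\alpha(X)=\int_{0<t_1<\dots<t_d<1}X(t_1)^{\alpha_1}\cdots X(t_d)^{\alpha_d}\,dt.$$

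**Lemma D.1** *For some integer $N\ge q^k/k$ there are $2^N$ smooth patterns $X$, vanishing near $0$ and $1$, with $|X'|\le2$ and $|X''|\le e^{O(k)}$, such that any two differ by at least $\exp(-c_pk^2-O(k))$ in some $I_\alpha$ of weight $k+1$.*

*Proof.* The signature of a signal $\omega$ is the formal series in $\mathcal A$ defined by $S'=S\,(e_0+\sum_l\omega_le_l)$ and $S(0)=1$. Concatenating signals multiplies their final signatures. Compressing time by a factor $\lambda$ divides the terms of degree $d$ by $\lambda^d$. Call a function *admissible* if it is smooth, is bounded by $1$, and vanishes near the ends of its interval.

*Step 1: a self-similar signal.* For each $j\ge0$ we construct an admissible signal $\omega^j$ on $[0,1]$, with signature $S$, and a number $\nu_j>0$. We also construct admissible scalar functions $\varphi_w$, one for each monomial $w$ of degree $pj$, such that

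$$\int_0^1\varphi_w(t)S(t)\,dt=\nu_jw+\text{terms of higher degree}. \tag{8}$$

For $j=0$ take $\omega^0=0$ and a bump function.

For the inductive step, first work modulo degrees above $p$. The final signatures of admissible signals of duration at most $1$ span $\mathcal A_{\le p}$. Indeed, their span is closed, so it contains $\exp(t_1Y_1)\cdots\exp(t_dY_d)$ for small $t_i>0$ and $Y_i\in\{e_0,e_0+e_1,\dots,e_0+e_m\}$. It therefore contains the coefficients of these polynomials in $t_1,\dots,t_d$, among them $1$ and $Y_1\cdots Y_d$.

Signatures are invertible. So we can successively choose such signals $\psi_1,\dots,\psi_R$ with the following property: in the concatenation $\psi_1,\omega^j,\psi_2,\omega^j,\dots,\psi_R,\omega^j$, the signatures $P_1,\dots,P_R$ at the beginnings of the copies of $\omega^j$ form a basis of $\mathcal A_{\le p}$.

This works for any invertible element in place of the truncated signature of $\omega^j$, and the basis property is open in that element. The truncated signatures lie in a compact set of invertible elements. Hence finitely many tuples $(\psi_i)$ serve all $j$, and every monomial $w_1$ of degree $p$ equals $\sum_i\beta_iP_i$ with $|\beta_i|\le C_p$, uniformly in $j$.

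Now return to the full series. Define $\varphi_{w_1w}$ to be $\beta_i\varphi_w/C_p$ on the $i$-th copy of $\omega^j$, and $0$ elsewhere. Its integral against the signature is $C_p^{-1}\nu_jw_1w$ plus terms of higher degree. Pad the concatenation with zeros to length $2R$ and compress it to $[0,1]$. This gives (8) with

$$\nu_{j+1}=C_p^{-1}(2R)^{-p(j+1)-1}\nu_j.$$

At $j=k/p$, follow $\omega^j$ by $-\omega^j$, extend each $\varphi_w$ by zero, and compress to $[0,1]$ once more. We obtain a signal $\omega$ that satisfies (8) in degree $k$, with $\nu=\exp(-c_pk^2-O(k))$. It and all $\varphi_w$ have mean zero and first derivatives at most $e^{O(k)}$.

*Step 2: a large Jacobian minor.* Let $N_d$ be the dimension in degree $d$ of the Lie algebra generated by $e_0,\dots,e_m$, whose enveloping algebra is $\mathcal A$. The Poincaré–Birkhoff–Witt theorem gives $\prod_d(1-z^d)^{N_d}=(1-z)^m-z$ (compare [17]). Taking logarithms gives $\sum_{i\mid d}iN_i\sim q^d$, hence $N_d\sim q^d/d$. Put $N=N_{k+1}$.

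Let $w\mapsto\mathrm{ad}_w$ be the algebra homomorphism with $\mathrm{ad}_{e_i}=[e_i,\cdot]$. The elements $\mathrm{ad}_w(e_l)$ with $\deg w=k$ and $l\ge1$ span the Lie elements of degree $k+1$, and they have integer coefficients. Choose $N$ independent ones, with indices $(w_i,l_i)$. Choose $N$ monomials on which their coefficient matrix is nonsingular. Its determinant then has absolute value at least $1$.

For $y\in[-1,1]^N$, obtain $\omega_y$ from $\omega$ by adding $y_i\varphi_{w_i}/N$ to component $l_i$, for each $i$. Let $F(y)\in\mathbb R^N$ list the chosen coefficients of its final signature. The map $F$ is polynomial of degree at most $k+1$. At $y=0$, variation of constants gives

$$\partial_{y_i}S(1)=\frac1N\int_0^1\varphi_{w_i}\,Se_{l_i}S^{-1}dt\;S(1)=\frac\nu N\,\mathrm{ad}_{w_i}(e_{l_i})+\text{terms of higher degree}.$$

Here we used (8) and the identity $Se_lS^{-1}=\mathrm{ad}_S(e_l)$, which holds because conjugation by $S$ and $\mathrm{ad}_S$ solve the same differential equation. Thus $|\det DF(0)|\ge(\nu/N)^N$.

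*Step 3: volume.* A polynomial $P$ of degree at most $d$ satisfies $|P(0)|\le6^d\int_{[-1,1]^N}|P|$. To see this, expand it in products of Legendre polynomials, orthonormal for the uniform probability measure. There are at most $2^{N+d}$ of them, each bounded by $3^{d/2}$.

Apply this to $\det DF$, with $d=Nk$. By Bézout's theorem, each point has at most $(k+1)^N$ nondegenerate preimages under $F$. The area formula gives

$$\mathrm{vol}\,F([-1,1]^N)\ge(4\nu')^N,\qquad\nu'=\frac{\nu}{4\cdot6^kN(k+1)}=\exp(-c_pk^2-O(k)).$$

A maximal $\nu'$-separated subset of the image therefore has at least $2^N$ points. For each of them choose a preimage $y$, and let $X(t)=\int_0^t\omega_y$.

*Step 4: the integrals $I_\alpha$.* Since $e_1,\dots,e_m$ commute, the series $\hat S=S\exp(-\sum_lX_le_l)$ satisfies

$$\hat S'=\hat S\sum_{\beta\in\mathbb N^m}\frac{X^\beta}{\beta!}\,\mathrm{ad}_{e^\beta}(e_0).$$

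Also $\hat S(1)=S(1)$, because $X(1)=0$. So each coefficient of degree $k+1$ in $S(1)$ is a linear combination of the $I_\alpha$ of weight $k+1$, with coefficients of total size $e^{O(k)}$. The separation passes to one of these integrals. ∎

#### D.2 A circuit that records the patterns

**Lemma D.2** *Let $P$ be an odd polynomial of degree $d\le k^2$ in $m+1$ variables, with coefficients of total size at most $2^d$. There are $\gamma\in[k^{-O(d)},1]$ and $k^{O(1)}$ pairs $(c_i,a_i)$, with $\sum_i|c_i|\le1$ and $\|a_i\|_1\le\rho$, such that*

$$\Big|\gamma P(y)-\sum_ic_i\sigma(a_i\cdot y)\Big|\le e^{-k^3}\qquad\text{for }|y|\le1.$$

*Proof.* Let $\hat\sigma$ be the Taylor polynomial of $\tanh$ of degree $3k^3$. Its error on $[-1,1]$ is $O((2/\pi)^{3k^3})\le e^{-k^3}$. For odd $j\le d$, its $j$-th coefficient has absolute value at least $2(2/\pi)^{j+1}\ge2^{-j}$.

By Markov's inequality, extracting the $j$-th coefficient of a polynomial of degree $3k^3$ on $[-1,1]$ is a functional of norm $k^{O(j)}$. By the Hahn–Banach and Carathéodory theorems, it is a combination of $O(k^3)$ point evaluations with that total weight. Applying it to $\tau\mapsto\hat\sigma(\tau t)$ expresses $t^j$ through functions $\hat\sigma(\tau_it)$ with $|\tau_i|\le1$, with total weight $k^{O(j)}$.

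Polarization expresses a monomial of degree $j$ through at most $(2j+1)^{m+1}$ powers $(a\cdot y)^j$ with $\|a\|_1\le\rho$, with total weight at most $(j/\rho)^j/j!=e^{O(j)}$. Combine these expressions, normalize the weights, and replace $\hat\sigma$ by $\sigma$. ∎

**The clock.** Take $m+1$ neurons without incoming connections,

$$s_l'=-s_l+v_l\quad(1\le l\le m),\qquad s_0'=-\Lambda s_0+v_1.$$

We specify a signal by prescribing $s_1,\dots,s_m$ and setting $v_l=s_l'+s_l$. If $s_1=(2+\cos2\pi t)/10$, then $(s_0,s_1)$ traverses a nondegenerate ellipse, because $\Lambda\ne1$.

For a small constant $\ell<1/100$, choose a smooth $1$-periodic *carrier* $\bar s$ that is $C^1$-close to this function and equals $3/10$ on $[-\ell,8\ell]$. When all $s_l=\bar s$ for $l\ge1$, we have $|v|\le0.9$, and the *clock curve* $(s_0,s_1)$ is a regular simple closed curve. The carrier crosses $1/4$ transversally, exactly twice per period, near $t=\pm1/6$.

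**Slots.** Put $t_{2i}=i$ and $t_{2i+1}=i+5\ell$. Slot $j$ is the interval $[t_j,t_j+2\ell]$. Outside the slots, and in empty slots, $s_l=\bar s$ for $l\ge1$. Let $\kappa=e^{-\sqrt k}$ and $g_l=s_l^2-9/100$. To write the pattern $X$ in slot $j$, prescribe positive $s_l$ with

$$g(t)=\kappa X\big((t-t_j)/\ell\big)\qquad\text{on }[t_j,t_j+\ell].$$

On the second half of the slot use the carrier, but add to $s_1$ a multiple of a fixed nonnegative bump. Choose the multiple so that $\int e^{\Lambda t}(s_1-\bar s)\,dt=0$ over the slot. Integration by parts shows that the clock curve then agrees exactly with that of the carrier outside the slots.

Inside the slots, $v$, the clock curve and its velocity differ from those of the carrier by $O(\kappa)$. Thus $|v|\le1$ and $|v'|\le e^{O(k)}$. By the pigeonhole principle we can keep a set $\mathcal X$ of at least $2^{N/2}$ patterns whose bump multiples agree to within $e^{-k^3}$.

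**Recording neurons.** Put $D=\lceil k^{7/4}\rceil$. For each $\alpha$ of weight at most $k+1$, including the empty sequence, add a group of neurons with $\lambda_i=1$ and no direct feedback. Let $\alpha^-$ be $\alpha$ without its last entry $\alpha_d$. By Lemma D.2 we can arrange that weighted sums $y_\alpha=\sum_ic_ix_i$ over the groups satisfy

$$y_\emptyset'=-y_\emptyset+\gamma_\emptyset s_1g_1^{2D}+O(e^{-k^3}),\qquad y_\alpha'=-y_\alpha+\gamma_\alpha g^{\alpha_d}y_{\alpha^-}+O(e^{-k^3})$$

along all bounded noise-free trajectories of the above signals. The resulting circuit is acyclic, satisfies (2), and has $q^kk^{O(1)}$ neurons, with an exponent independent of $p$.

**Lemma D.3** *There is $\Delta=\exp(-c_pk^2-o(k^2))$ with the following property. If two fillings of the slots differ only in slot $j$, where they use different patterns of $\mathcal X$, then their bounded trajectories are more than $4\Delta$ apart throughout $[t_j+\ell,t_j+2]$.*

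*Proof.* Let $Y_\alpha$ be the bounded solutions of

$$Y_\emptyset'=-Y_\emptyset+\bar s\,(\bar s^2-9/100)^{2D},\qquad Y_\alpha'=-Y_\alpha+g^{\alpha_d}Y_{\alpha^-}.$$

In the slots we have $|g_1|^{2D}\le e^{-k^{9/4}}$. Hence

$$y_\alpha=\hat\gamma_\alpha Y_\alpha+O(ke^{-k^{9/4}}), \tag{9}$$

where $\hat\gamma_\alpha\ge k^{-O(D+k)}=e^{-o(k^2)}$ is the product of the $\gamma$'s over all prefixes of $\alpha$.

The source of $Y_\emptyset$ is nonnegative and $1$-periodic. It is at least $e^{-O(D)}$ on a fixed interval, and vanishes in the slots. So $Y_*=Y_\emptyset(t_j)$ satisfies $Y_*\ge e^{-O(D)}$, and $0<Y_\emptyset\le3Y_*$ at all times. Since $|g|\le1$, also $|Y_\alpha|\le3Y_*$.

Put $\tilde I_\alpha=\ell^d\kappa^{\sum_i\|\alpha_i\|_1}I_\alpha(X)$ and $\tilde I_\emptyset=1$. Integration across the first half of the slot gives

$$e^\ell Y_\alpha(t_j+\ell)=\sum_{i=0}^dY_{(\alpha_1,\dots,\alpha_i)}(t_j)\,\tilde I_{(\alpha_{i+1},\dots,\alpha_d)}.$$

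The values at $t_j$ are the same for both fillings. Let $E$ be the largest difference between their values $Y_\alpha(t_j+\ell)$. Let $E_d$ be the largest difference between their $\tilde I_\alpha$ of length $d$ and weight at most $k+1$. Then $E_d\le3E/Y_*+3\sum_{i<d}E_i$, so $E_d\le4^dE/Y_*$.

By Lemma D.1, some $E_d$ is at least $(\ell\kappa)^{k+1}\exp(-c_pk^2-O(k))$. Thus $E\ge\exp(-c_pk^2-o(k^2))$. By (9) and $\sum_i|c_i|\le1$, the circuit states at time $t_j+\ell$ obey a bound of the same form. From then on the two signals differ by $O(e^{-k^3})$, and (3) completes the proof. ∎

#### D.3 A code that survives overwriting

Let $Z$ have $2^{\lfloor N/k^4\rfloor}$ elements, and put $T=k^3$. A *code* assigns a pattern $X(j,z)\in\mathcal X$ to each residue $j\bmod4T$ and each $z\in Z$. A sequence $(z_j)_{j\in\mathbb Z}$ then determines a bounded *reference trajectory*, with $X(j,z_j)$ written in slot $j$. Put $W_j=[t_{j-1}+2\ell,\,t_j+3\ell]$.

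**Lemma D.4** *Some code has the following property. Let $x,\tilde x$ be reference trajectories, and let $t\in W_j$ and $\tilde t\in W_{\tilde\jmath}$ with $j\equiv\tilde\jmath\pmod2$. If $|x(t)-\tilde x(\tilde t)|\le\Delta$, then $j\equiv\tilde\jmath\pmod{4T}$ and $z_{j-1}=\tilde z_{\tilde\jmath-1}$.*

*Proof.* Choose all entries of the code independently and uniformly. Empty the slots before $j-T$ in $x$ and those before $\tilde\jmath-T$ in $\tilde x$. Round $t,\tilde t$ to grids of mesh $e^{-T}$ in their windows. By (3), this changes the distance by less than $\Delta$. Taking $j,\tilde\jmath$ modulo $4T$, there remain $|Z|^{2T+2}e^{O(T)}<2^{N/2}$ configurations.

Consider a configuration that violates the conclusion. If $j\equiv\tilde\jmath\pmod{4T}$, then $\tilde x(\tilde t)$ does not depend on the entry $X(j-1,z_{j-1})$. Otherwise we may assume by symmetry that $j-\tilde\jmath$ is congruent to a number in $[2,2T]$. Then $j-1$ is congruent to none of $\tilde\jmath-T,\dots,\tilde\jmath$, so again $\tilde x(\tilde t)$ does not depend on that entry.

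The state $x(t)$ depends on this entry only through slot $j-1$. Condition on all other entries. By Lemma D.3, at most one value of it brings the two states within $2\Delta$. This has probability at most $2^{-N/2}$, and a union bound finishes the proof. ∎

#### D.4 Closing the loop

Identify the machine states with $Z$, adding idle states if necessary, and write $z\cdot a$ for the transition on symbol $a$. We use only sequences with $z_{2i+1}=z_{2i}$. Call a reference point $x(t)$ *consistent with $a$* if $z_j=z_{j-1}\cdot a$ whenever $j$ is even and $t\in[t_j-\ell,t_j+3\ell]$.

Apply Lemma A.1 with $\pi^0$ uniform on $s_0,s_1$, with $\Gamma=e^{O(k)}$, and with $r=\Delta/3$. These two neurons have no incoming connections, so $\Theta$ depends only on the clock curve. If $y$ lies within $r$ of a reference point consistent with $a$, put $K(y,a)=v(\Theta(y))$, using the signal and phase of that reference.

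**The feedback is well defined and Lipschitz.** It suffices to show that two reference points $x(t),\tilde x(\tilde t)$, both consistent with $a$ and within $3r$ of each other, give the same formula. Their clock coordinates show that $\tilde t=t+i+O(\kappa)$ for an integer $i$.

If $t$ is at least $\ell/2$ away from all slots, both references locally use the carrier. Otherwise $t$ is within $\ell/2$ of some slot $j$, and $\tilde t$ is within $\ell$ of slot $\tilde\jmath=j+2i$. Lemma D.4 gives $j\equiv\tilde\jmath\pmod{4T}$ and $z_{j-1}=\tilde z_{\tilde\jmath-1}$. Consistency for even $j$, or copying for odd $j$, gives $z_j=\tilde z_{\tilde\jmath}$. So both slots contain the same pattern.

In either case, the signals and clock curves coincide within $\ell/4$ of $t$ after shifting by $i$. The clock curve is bi-Lipschitz there, so $\tilde t-i-t=O(r)$. By uniqueness in Lemma A.1(a), the two formulas agree.

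**The readout.** For $y$ within $r$ of a reference point, choose one such point $\tilde x(\tilde t)$. Put $h(y)=\tilde z_{j-1}$, where $j$ is determined by $t_{j-1}+5\ell/2\le\tilde t<t_j+5\ell/2$.

**The run.** For the initial machine state $z$, start at time $-1/2$ of the reference with constant sequence $z$. When beat $i\ge0$ begins, with symbol $a_i$, continue the sequence by $z_{2i}=z_{2i+1}=z_{2i-1}\cdot a_i$. This does not alter the reference before time $i$.

Let $\varepsilon\le\Gamma^{-7}r$. By induction over beats, Lemma A.1(b) keeps the run within $r/2$ of this reference. Indeed, $s_1$ and $s_1'$ are then within $o(1)$ of $\bar s(\theta)$ and $\bar s'(\theta)$. So there is one beat per cycle, and beat $i$ covers the phases $[i-\ell,i+8\ell]$. Hence the current reference point is always consistent with $u(t)$, as the lemma requires.

The reference point chosen by $h$ is within $2r$ of the current one, so its time is $\theta+O(\kappa)$ modulo $1$. By Lemma D.4, the output is $z_{j-1}$ for some $j$ with $\theta\in W_j$. Between beats $i$ and $i+1$ this is $z_{2i+1}$, the current machine state. If all transitions are the identity, it is always $z$.

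**The parameters.** We have realized $\lfloor N/k^4\rfloor\ge q^k/k^6$ bits with $q^kk^{O(1)}$ neurons, at noise amplitude $\exp(-c_pk^2-o(k^2))$. For given $\varepsilon$ we may therefore take $k=(1-o(1))\sqrt{\ln(1/\varepsilon)/c_p}$. Letting $p\to\infty$ sufficiently slowly as $\varepsilon\to0$ proves Theorem 2.3.

Its third assertion, with a one-symbol alphabet, gives $M(C_\varepsilon,\varepsilon)\ge M_\varepsilon$. Together with Theorem 2.1 and Appendix C, this proves Theorem 2.2. ∎
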